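# Sign Hacking an Entire Table of Regressions: Universality and the Price in Collinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual defence of a regression sign is to report it under many choices of controls. Hu and Yang (2026) showed that one auxiliary variable can dictate the signs in one regression. We study how far this extends to a whole table of least squares regressions. For any nondegenerate data with enough observations, $m$ groups of auxiliary variables can dictate every sign, at any significance level, in all $2^m-1$ regressions formed from them. With a fixed number of regressors, $2^{m/2}$ variables are sufficient, and for most sign patterns necessary, up to factors polynomial in $m$. We then determine the collinearity required, for one coefficient, full-rank data and $m$ binary choices between groups of controls of unrestricted size. The tables of partial correlations attainable at a given condition number are exactly those that satisfy Agler's interpolation condition on the polydisc. This yields a sharp extension of Wielandt's inequality to interactions of every order. Moreover, the least condition number that gives prescribed signs, with all Fisher-transformed partial correlations at least $z$ in size, lies between $(1+A)e^z-Ae^{-z}$ and $(1+A)e^z$. Here $A$ is the general adversary bound of the sign pattern, the quantity that governs its quantum query complexity.

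## 1 Introduction

### 1.1 Importance of the stability of a sign

A reader who doubts the sign of a coefficient usually asks to see it under other choices of controls. Extreme bounds analysis (Leamer, 1985), the two million growth regressions of Sala-i-Martin (1997), multiverse analysis (Steegen et al., 2016) and specification curves (Simonsohn et al., 2020) all answer with a table of regressions. The entries often disagree. In a study of empirical finance, Gao and Xiao (2026) find the sign opposite to the published one in 32% of 59,106 specifications. To interpret such a table, one should know which tables least squares can produce.

### 1.2 Sign change conditions for a pair of regressions

Most of the theory compares one short regression with one long regression. Leamer (1975) gave a necessary condition for a reversal in terms of $t$-statistics. Knaeble and Dutter (2017) described the reversing variables as an elliptical cone. Building on Cinelli and Hazlett (2020), Tsao et al. (2024) found the largest $t$-statistic that controls of given strength can produce.

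Hu and Yang (2026) consider a hacker who chooses the added variable, and call this sign hacking with auxiliary variable exploration (SHAVE). They prove that a set of variables of positive Lebesgue measure delivers any desired signs with large $t$-statistics. In gene expression data, they observe that one variable can sustain a reversal across many control sets. Their simulations suggest that dependence among covariates makes reversals easier. They leave both the joint action of several auxiliary variables and the role of dependence open.

### 1.3 Challenges with many specifications

The regressions in a table share their variables, so they cannot be manipulated one at a time. Two lines of work restrict their joint behaviour.

1. *Algebraic relations.* Oriented gaussoids record the relations among the signs of all partial correlations of a covariance matrix (Boege et al., 2019). They do not record significance or collinearity.
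2. *Bounds on the most extreme entry.* Wielandt's inequality bounds a correlation in terms of the condition number (Eaton, 1976). Bachoc et al. (2018) bound the largest standardized error over sparse submodels of a well-conditioned design. The bounds of Knaeble and Dutter and of Tsao et al. also hold simultaneously over subsets of controls.

To our knowledge, no earlier result describes which tables can occur at a given level of collinearity.

### 1.4 Sign hacking of a table

This paper first shows that every table of signs can be manufactured. Given enough observations, about $\sqrt N$ auxiliary variables dictate the signs and significance in the $N=2^m-1$ regressions formed from $m$ groups. For a fixed number of regressors, this count is optimal up to powers of $\log N$ (Theorem 2.1 and Proposition 2.1).

Our main result is a necessary and sufficient condition for a table to arise from data with condition number at most $K$ (Theorem 3.1). It concerns one coefficient and full-rank data, and it leaves the sample size and group sizes free. Two lower bounds on collinearity follow. One is attained at every $K$ (Theorem 3.2). The other is attained for every sign pattern in the limit of strong partial correlations (Theorem 3.3). Tables in which groups are only added or dropped have their own characterization and can cost much more (Theorem 3.4).

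The proofs borrow tools from secret sharing, operator theory and quantum query complexity, which we credit where they are used.

Section 2 constructs arbitrary tables and Section 3 determines their price in collinearity. Section 4 gives numerical examples, Section 5 discusses detection and Section 6 concludes. Proofs are in the Appendix.

**Notations.** We write $[m]=\{1,\dots,m\}$. The matrix $M_V$ projects onto the orthogonal complement of the columns of $V$, and $P\succeq0$ means that $P$ is symmetric positive semidefinite. All $t$-statistics use classical standard errors.

## 2 A geometric perspective on tables of signs

Let $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times q}$, with $(X,Y)$ of full column rank. The auxiliary pool $X_A=(V_1,\dots,V_m)$ has $p$ columns, divided into $m$ groups. For $S\subseteq[m]$, regress $Y$ on $X$ and the groups in $S$. Denote the coefficients on $X$ by $\hat\alpha_S$ and their $t$-statistics by $T_{S,1},\dots,T_{S,q}$.

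The variable constructed by Hu and Yang is, up to scale, a noisy copy of $Y-X\alpha$. Including it pulls the estimate toward $\alpha$. To control a whole table, we make the span of the groups in $S$ contain a copy of $Y-X\alpha_S$ with error of order $\varepsilon^{|S|}$. Every other direction in the span of $(X,Y)$ is approximated much less accurately.

**Theorem 2.1.** *Let $m\ge2$ and $n\ge 6qm^22^{m/2}+q+1$. For each nonempty $S\subseteq[m]$, choose any $\alpha_S\in\mathbb R^q$ with nonzero entries. For any $c,\delta>0$ there are group sizes with total $p\le6qm^22^{m/2}$, and a nonempty open set of pools in $\mathbb R^{n\times p}$, on which*
$$\|\hat\alpha_S-\alpha_S\|<\delta\quad\text{and}\quad \operatorname{sgn}(\alpha_{S,i})\,T_{S,i}>c\qquad\text{for all }S\ne\emptyset,\ i\in[q].$$

**Remark 2.1.** The variables can also be found by search. Suppose, as in Assumption 1 of Hu and Yang, that $p_1$ candidates are independent given $(Y,X)$ and that their directions have densities uniformly bounded below. Rescaling an auxiliary variable changes nothing, so the successful pools contain a product of $p$ open cones. Split the candidates into $p$ batches of nearly equal size. As $p_1\to\infty$, each batch hits its cone with probability tending to one. We claim no rate.

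The number of variables is close to optimal, even for one coefficient and with no demand for significance.

**Proposition 2.1.** *Fix one coefficient, and suppose that $p+3\le2^{m/2}/\sqrt{2(m+2)}$. Of the $2^{2^m-1}$ assignments of signs to the nonempty subsets of $[m]$, at most $2^{2^{m-1}}$ are produced by full-rank data sets with at most $p$ auxiliary variables.*

Some extreme tables need only one variable per group.

**Example 1 (Every variable reverses the sign in every regression).** Let $q=1$, $X'Y>0$ and $n\ge m+2$. Take distinct $\tau_1,\dots,\tau_m\in(0,1)$ and orthonormal vectors $\xi_1,\dots,\xi_m$ orthogonal to $X$ and $Y$. Put
$$V_j=(1-\tau_j)X+\tau_jY+(1-\tau_j)\sum_{k=1}^m\varepsilon^k\tau_j^k\,\xi_k .$$
As $\varepsilon\to0$, for every nonempty $S$,
$$\hat\alpha_S\to\prod_{j\in S}(1-1/\tau_j),\qquad(-1)^{|S|}T_S\to\infty .$$
For small $\varepsilon$, adding any variable to any specification therefore gives a significant coefficient of the opposite sign.

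These constructions approach exact collinearity. We next ask how much collinearity is unavoidable.

## 3 The price of SHAVE

Fix one regressor of interest. Partial out the regressors common to all specifications, and write $x$, $y$ and $X_A$ for what remains of that regressor, the outcome and the pool.

The analyst makes $m\ge1$ binary decisions. Decision $j$ selects one of two groups $V_j^+$ and $V_j^-$, such as two ways of measuring the same concept. A specification is a vector $s\in\{\pm1\}^m$, and it controls for $V_1^{s_1},\dots,V_m^{s_m}$. Groups may be empty. If every $V_j^-$ is empty we speak of an *inclusion design*, which is the setting of Section 2.

Let $\rho_s$ be the partial correlation of $x$ and $y$ in specification $s$, and put
$$z_s=\operatorname{artanh}\rho_s,\qquad\phi_s=\tanh(z_s/2).$$
With $\nu_s$ residual degrees of freedom, the $t$-statistic of $x$ is $\sqrt{\nu_s}\sinh z_s$.

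**Assumption 1 (Bounded collinearity).** The matrix $Z=(x,y,X_A)$ has full column rank. After some rescaling of its columns, the ratio of its largest to its smallest singular value is at most $K$, where $K>1$.

Partialling out cannot increase this ratio. Assumption 1 therefore holds whenever the complete data matrix, outcome included, has condition number at most $K$. Throughout,
$$\theta=\frac{K-1}{K+1},\qquad\lambda=\frac{K+K^{-1}}2=\frac{1+\theta^2}{1-\theta^2}.$$

Let $\mathcal D\subseteq\{\pm1\}^m$ be any nonempty family of specifications. A table $(\phi_s)_{s\in\mathcal D}$ is *$K$-attainable* if some data set satisfying Assumption 1 produces it, with any sample size and group sizes.

**Theorem 3.1.** *A table is $K$-attainable if and only if there are matrices $P_1,\dots,P_m\succeq0$, indexed by $\mathcal D$, such that*
$$\theta^2-\phi_s\phi_t=\sum_{j=1}^m(1-\theta^2s_jt_j)\,P_j(s,t)\qquad\text{for all }s,t\in\mathcal D.\tag{3.1}$$
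*In that case, groups of at most $|\mathcal D|$ variables suffice. The $K$-attainable tables form a compact convex set.*

**Remark 3.1.** Condition (3.1) is Agler's criterion for Nevanlinna–Pick interpolation on the polydisc (Agler and McCarthy, 2002, Chapter 11). It says that $\phi_s=\theta F(\theta s)$ for a function $F$ in the Schur–Agler class. Cayley transforms are known to link Schur complements with this class (Kalyuzhnyĭ-Verbovetzkiĭ, 2004). The additional difficulty here is that a partial correlation is normalized by two residual variances that change with $s$. Lemma B.2 shows that this normalization can be handled with no loss in $K$.

**Remark 3.2.** A hacker can start from any given $(Y,X)$. One extra variable $x/\|x\|\pm y/\|y\|+\xi$, with $\xi$ orthogonal to the data and of suitable length, moves the correlation of $x$ and $y$ to any other value in $(-1,1)$. It is kept in every regression, and so is partialled out before $K$ is measured. Any positive definite Gram matrix with the new correlation can then be realized, up to column scaling, if $n\ge p+q+2$.

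The first consequence is that, in well-conditioned data, the decisions interact only weakly at high orders.

**Theorem 3.2.** *Under Assumption 1, for each $d\in\{0,\dots,m\}$ there is a polynomial $\pi$ of degree less than $d$ (zero if $d=0$) such that*
$$\max_{s\in\{\pm1\}^m}|\phi_s-\pi(s)|\le\Big(\frac{K-1}{K+1}\Big)^{d+1}.$$
*The bound cannot be lowered for any $K$ and $d$.*

**Remark 3.3.** The case $d=0$ is Wielandt's inequality $|\rho_s|\le(K^2-1)/(K^2+1)$. The case $d=1$ bounds the range of the table by $2\theta^2$. The case $d=2$ says that an additive model in the decisions, of the kind fitted by Young and Holsteen (2017), describes $\phi$ to within $\theta^3$ for every $m$. The rate $\theta$ is familiar from polynomial approximation of inverse matrices (Demko et al., 1984). Here the constant is exact as well.

**Example 2 (Sums and differences).** Take $m+1$ mutually orthogonal pairs of unit vectors
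$$(x,\eta_1),\ (\xi_1,\eta_2),\ \dots,\ (\xi_{m-1},\eta_m),\ (\xi_m,y),$$
each with inner product $(K^2-1)/(K^2+1)$. Let $V_j^\pm=(\xi_j\mp\eta_j)/\sqrt2$. The condition number is $K$, and
$$\phi_s=\theta^{m+1}s_1s_2\cdots s_m .$$

Now let the hacker prescribe a sign pattern $f:\mathcal D\to\{\pm1\}$ and a strength $z>0$. Define
$$K^*(f,z)=\inf\{K:\text{ some $K$-attainable table has }f(s)z_s\ge z\text{ for all }s\in\mathcal D\}.$$
For nonconstant $f$, let $\operatorname{Adv}(f)$ be the minimum of $\max_s\sum_j\|u_{s,j}\|^2$ over Euclidean vectors $u_{s,j}$ such that
$$\sum_{j:\,s_j\ne t_j}\langle u_{s,j},u_{t,j}\rangle=1\qquad\text{whenever }f(s)\ne f(t).\tag{3.2}$$
This is the general adversary bound of Høyer et al. (2007), in the form given by Reichardt (2011, Lemma 2.1).

**Theorem 3.3.** *For every nonconstant $f$ and every $z>0$,*
$$\{1+\operatorname{Adv}(f)\}\,e^z-\operatorname{Adv}(f)\,e^{-z}\ \le\ K^*(f,z)\ \le\ \{1+\operatorname{Adv}(f)\}\,e^z .$$

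**Remark 3.4.** With $\rho=\tanh z$, the two bounds differ by a factor of at most $(1+\rho)/(2\rho)$, uniformly in $f$ and $m$. Reichardt (2011, Theorem 1.3) proved that $\operatorname{Adv}(f)$ equals the bounded-error quantum query complexity of $f$ up to absolute constants. At any fixed strength, the least condition number of a sign pattern is thus of the same order as its quantum query complexity. The link arises because the omitted variable bias formula, written for a pair of specifications, is an identity of the form (3.2).

Inclusion designs are more constrained, because adding controls cannot increase a residual variance. Put $w_j(s,t)=1$ if $s_j=t_j$ and $w_j(s,t)=\lambda$ otherwise. Let $K^*_{\rm inc}(f,z)$ be defined like $K^*(f,z)$, using inclusion designs only.

**Theorem 3.4.** *(a) A table is produced by an inclusion design satisfying Assumption 1 if and only if $e^{2z_s}=h_s^+/h_s^-$ for two positive vectors $h^+,h^-$. Each of these must satisfy, with its own matrices $P_j\succeq0$,*
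$$h_s-h_t=\tfrac12\sum_j(t_j-s_j)P_j(s,t),\qquad\Big[\lambda(h_s+h_t)-1-h_sh_t-\sum_jw_j(s,t)P_j(s,t)\Big]_{s,t\in\mathcal D}\succeq0.\tag{3.3}$$
*(b) Let $\ell$ be the largest number of nested specifications in $\mathcal D$ along which $f$ alternates in sign. There is a constant $C_f$ such that, for all $z>0$,*
$$e^{\ell z}\le K^*_{\rm inc}(f,z)\le C_f\,e^{\ell z}.$$

**Remark 3.5.** Conditions (3.1) and (3.3) are both semidefinite feasibility problems. The equation in (3.3) has the form of the Löwner condition of Agler et al. (2012). A given baseline regression is imposed by placing the empty specification in $\mathcal D$.

## 4 Numerical examples

Table 1 evaluates the bounds for nine decisions and all 512 specifications. A pattern with one exceptional specification has $\operatorname{Adv}=\sqrt m$, and the majority pattern $\operatorname{sgn}\sum_js_j$ has $\operatorname{Adv}=(m+1)/2$ for odd $m$ (Reichardt, 2009).

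The parity pattern $s_1\cdots s_m$ can be solved exactly. It is orthogonal to all polynomials of degree less than $m$, so none of them has its signs. Theorem 3.2 and Example 2 then show that $K^*$ is determined by $\theta^{m+1}=\tanh(z/2)$.

**Table 1.** Least condition number for $m=9$ when every $|\rho_s|$ is at least $\rho$.

| Sign pattern | $\rho=0.2$ | $\rho=0.8$ |
|---|---|---|
| One exceptional specification | $[2.44,\ 4.90]$ | $[11,\ 12]$ |
| Majority | $[3.26,\ 7.35]$ | $[16.33,\ 18]$ |
| Parity | $8.76$ | $28.87$ |

By Theorem 3.4, parity at $\rho=0.8$ costs at least $3^{10}=59{,}049$ in an inclusion design. Substituting controls can thus be far cheaper for a hacker than adding them.

A condition number of 30 is a conventional warning level (Belsley et al., 1980), and it already allows extreme instability. Take Example 2 with $K=30$, $m=33$ and $n=134$. There are 66 auxiliary variables, and no pairwise correlation in the data exceeds 0.71 in size. Each of the $2^{33}$ regressions has 100 degrees of freedom and $|T|\approx2.09$, which is significant at the 5% level. Every single substitution reverses the sign.

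## 5 Implications for detecting SHAVE

### 5.1 Lineup detection

Part of the lineup procedure of Hu and Yang replaces a suspected control with similar variables and checks the sign again. The number of replacements that can overturn a strong result is limited by collinearity.

**Corollary 5.1.** *Suppose that Assumption 1 holds and $z_s\ge z>0$. If each of $N$ specifications $t$ that differ from $s$ in one decision has $z_t\le-z$, then $K\ge e^z+2\sqrt N\sinh z$.*

### 5.2 Unreported specifications and replication

By Theorem 2.1, agreement among the reported specifications places no restriction, by itself, on the sign in another specification with controls. A known condition number changes this. By Theorem 3.1, the values of an unreported $\phi_t$ that are compatible with $K$ and with the reported entries form an interval. Its endpoints solve two semidefinite programs, and no shorter interval is valid on that information alone.

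Each Gram matrix constructed here can also serve as a population covariance matrix. The table then reappears, up to sampling error, in every large independent sample. Replication can therefore expose variables found by chance, but not variables whose joint distribution produces the table.

## 6 Conclusion

SHAVE extends from one regression to every regression in a table, using roughly the square root of the number of regressions in auxiliary variables. For one coefficient, the tables allowed by a given condition number are described exactly by an interpolation condition. The price of a sign pattern is governed by its adversary bound and, in inclusion designs, by its number of alternations.

The characterization leaves the group sizes free. With prescribed sizes, our conditions remain necessary but may not be sufficient. Pools with more variables than observations, robust standard errors and the joint price of several coefficients remain open.

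## References

Agler, J. and McCarthy, J. E. (2002). *Pick Interpolation and Hilbert Function Spaces.* American Mathematical Society.

Agler, J., McCarthy, J. E. and Young, N. J. (2012). Operator monotone functions and Löwner functions of several variables. *Annals of Mathematics* 176, 1783–1826.

Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. arXiv:1804.07566.

Beimel, A. and Peter, N. (2018). Optimal linear multiparty conditional disclosure of secrets protocols. *ASIACRYPT 2018.*

Belsley, D. A., Kuh, E. and Welsch, R. E. (1980). *Regression Diagnostics.* Wiley.

Boege, T., D'Alì, A., Kahle, T. and Sturmfels, B. (2019). The geometry of gaussoids. *Foundations of Computational Mathematics* 19, 775–812.

Bousselmi, N., Hendrickx, J. M. and Glineur, F. (2024). Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM Journal on Optimization* 34. arXiv:2302.08781.

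Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. *Journal of the Royal Statistical Society B* 82, 39–67.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43, 491–499.

Eaton, M. L. (1976). A maximization problem and its application to canonical correlation. *Journal of Multivariate Analysis* 6, 422–425.

Gao, R. and Xiao, S. C. (2026). An AI-powered multiverse analysis of empirical finance research: evidence from reused natural experiments. arXiv:2611.25184.

Høyer, P., Lee, T. and Špalek, R. (2007). Negative weights make adversaries stronger. *STOC 2007*, 526–535.

Hu, J. and Yang, Y. (2026). Sign hacking with auxiliary variable exploration in the age of big data. arXiv:2607.04078.

Kalyuzhnyĭ-Verbovetzkiĭ, D. S. (2004). On the Bessmertnyĭ class of homogeneous positive holomorphic functions of several variables. *Operator Theory: Advances and Applications* 149, 255–289.

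Karchmer, M. and Wigderson, A. (1993). On span programs. *Structure in Complexity Theory 1993*, 102–111.

Knaeble, B. and Dutter, S. (2017). Reversals of least-square estimates and model-invariant estimation for directions of unique effects. *The American Statistician* 71, 97–105.

Leamer, E. E. (1975). A result on the sign of restricted least-squares estimates. *Journal of Econometrics* 3, 387–390.

Leamer, E. E. (1985). Sensitivity analyses would help. *American Economic Review* 75, 308–313.

Liu, T., Vaikuntanathan, V. and Wee, H. (2018). Towards breaking the exponential barrier for general secret sharing. *EUROCRYPT 2018.*

Reichardt, B. W. (2009). Span programs and quantum query complexity: the general adversary bound is nearly tight for every boolean function. arXiv:0904.2759.

Reichardt, B. W. (2011). Reflections for quantum query algorithms. *SODA 2011.* arXiv:1005.1601.

Sala-i-Martin, X. (1997). I just ran two million regressions. *American Economic Review* 87, 178–183.

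Shamir, A. (1979). How to share a secret. *Communications of the ACM* 22, 612–613.

Simonsohn, U., Simmons, J. P. and Nelson, L. D. (2020). Specification curve analysis. *Nature Human Behaviour* 4, 1208–1214.

Steegen, S., Tuerlinckx, F., Gelman, A. and Vanpaemel, W. (2016). Increasing transparency through a multiverse analysis. *Perspectives on Psychological Science* 11, 702–712.

Tsao, D., Perry, R. and Cinelli, C. (2024). On the minimum strength of (unobserved) covariates to overturn an insignificant result. arXiv:2408.13901.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.

Young, C. and Holsteen, K. (2017). Model uncertainty and robustness: a computational framework for multimodel analysis. *Sociological Methods & Research* 46, 3–40.

# Appendix

Appendix A proves the results of Section 2. Appendix B proves those of Sections 3 and 5.

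## A Construction of arbitrary tables

### A.1 Masked variables

Let $W=(X,Y)$, $G=W'W$ and $G_S=W'M_{V_S}W$, where $V_S$ collects the groups in $S$. Suppose that $X_A=WC+R$, with $W'R=0$ and $R'R=\Psi$ positive definite. Any such pair $(C,\Psi)$ can be realized when $n\ge p+q+1$. The Woodbury identity gives
$$G_S^{-1}=G^{-1}+C_S\Psi_S^{-1}C_S',\tag{A.1}$$
where $C_S$ and $\Psi_S$ are the submatrices belonging to $V_S$.

Write $\Omega=G_S^{-1}$. Then $\hat\alpha_{S,i}=-\Omega_{iY}/\Omega_{YY}$, and the corresponding partial correlation is $-\Omega_{iY}/\sqrt{\Omega_{ii}\Omega_{YY}}$. This gives the following criterion.

($*$) If a positive multiple of $G_S^{-1}$ converges to $bb'$, where $b=(-\alpha',1)'$ and $\alpha$ has nonzero entries, then $\hat\alpha_S\to\alpha$ and $\operatorname{sgn}(\alpha_i)T_{S,i}\to\infty$ for every $i$.

A *scheme* is a finite list of linear expressions in the columns of $W$ and in formal symbols called *masks*. Each expression is assigned to one group. Let the columns of $C$ and $\Gamma$ hold the coefficients on $W$ and on the masks. The combinations of $W$ that $S$ can recover are
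$$\mathcal L_S=\{C_S\omega:\Gamma_S\omega=0\}.$$

**Lemma A.1.** *Take finitely many schemes $(C_i,\Gamma_i)$, with positive integer levels $\ell_i$. For $0<\varepsilon\le1$, form the pool with $C=(C_1,C_2,\dots)$ and $\Psi=\bigoplus_i(\Gamma_i'\Gamma_i+\varepsilon^{2\ell_i}I)$. Then*
$$G_S^{-1}=G^{-1}+\sum_i\varepsilon^{-2\ell_i}\Lambda_{i,S}+O(1).$$
*Here $\Lambda_{i,S}\succeq0$ is fixed and has range $\mathcal L_{i,S}$. The remainder is positive semidefinite and does not depend on $G$.*

*Proof.* Let $\Pi$ project onto $\ker\Gamma_{i,S}$. By the spectral theorem, $(\Gamma_{i,S}'\Gamma_{i,S}+\varepsilon^{2\ell_i}I)^{-1}-\varepsilon^{-2\ell_i}\Pi$ is positive semidefinite and bounded. Substitute this in (A.1) and put $\Lambda_{i,S}=C_{i,S}\Pi C_{i,S}'$. ∎

We build schemes from the threshold method of Shamir (1979). To *release* an expression $e$ *at* $(H,k)$, where $H\subseteq[m]$ and $k\ge1$, give each group $j\in H$ the expression $e+\sum_{i=1}^{k-1}j^i\zeta_i$, with new masks $\zeta_i$.

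Consider a combination, with weights $\omega_j$ for $j\in S\cap H$, that cancels these masks. If $|S\cap H|<k$, the Vandermonde determinant forces $\omega=0$. If $|S\cap H|\ge k$, the coefficient $\sum_j\omega_j$ of $e$ can take any value, and we say that $S$ *receives* $e$. For $k=0$, we give a copy of $e$ to every group, so that every nonempty $S$ receives it.

A release uses at most $m$ columns. In a scheme made of releases, $\mathcal L_S$ consists of the mask-free combinations of the expressions that $S$ receives.

### A.2 Proof of Theorem 2.1, Proposition 2.1 and Example 1

**Proof of Theorem 2.1.** The square-root saving adapts an idea from linear conditional disclosure of secrets (Liu et al., 2018; Beimel and Peter, 2018).

Split $[m]$ into $I_1$ and $I_2$, of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. The *type* of $S$ is $(|S\cap I_1|,|S\cap I_2|)$. For each type $(k_1,k_2)\ne(0,0)$ we define a scheme of level $k_1+k_2$.

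Let $S_1$ range over the $k_1$-subsets of $I_1$, and $S_2$ over the $k_2$-subsets of $I_2$. Take a mask $\eta$, and row vectors $\xi_0$ and $\xi_{S_1}$ of $q$ masks each. Release, entry by entry:

1. each $\xi_{S_1}$ at $(I_1\setminus S_1,1)$;
2. for each $S_2$, the expression $\eta-\sum_{S_1}\xi_{S_1}\alpha_{S_1\cup S_2}$ at $(S_2,k_2)$;
3. $\xi_0$ at $(I_2,k_2)$;
4. $X+\xi_0+\sum_{S_1}\xi_{S_1}$ and $Y+\eta$ at $(I_1,k_1)$.

Let $S$ be nonempty. Three cases matter.

- If $|S\cap I_1|<k_1$, then $S$ receives nothing that involves $X$ or $Y$. Hence $\mathcal L_S=\{0\}$.
- If $|S\cap I_2|<k_2$, then $S$ receives nothing from items 2 and 3. It cannot cancel $\xi_0$ or $\eta$ in item 4, so again $\mathcal L_S=\{0\}$.
- If $S=S_1\cup S_2$ has type $(k_1,k_2)$, it receives $\xi_0$, every mask in item 1 except $\xi_{S_1}$, item 4, and the one expression in item 2 indexed by $S_2$. Subtracting the received masks leaves $X+\xi_{S_1}$, $Y+\eta$ and $\eta-\xi_{S_1}\alpha_S$. Their mask-free combinations are exactly the multiples of $Y-X\alpha_S$.

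Apart from the scheme of its own type, every scheme of level at least $|S|$ falls under one of the first two cases for $S$. Lemma A.1 therefore gives
$$\varepsilon^{2|S|}G_S^{-1}\to c_S\,(-\alpha_S',1)'(-\alpha_S',1),\qquad c_S>0.$$
By ($*$), the required strict inequalities hold for small $\varepsilon$. By continuity they hold on an open set of pools.

The number of releases is at most
$$q(m_2+1)2^{m_1}+(m_1+1)2^{m_2}+(2q+1)(m_1+1)(m_2+1).$$
Since $m_i+1\le m$ and $m_1+1\le2^{m_1}\le2^{m/2}$, this is at most $(3q+1+\sqrt2)\,m2^{m/2}\le6qm2^{m/2}$. Each release uses at most $m$ columns. ∎

**Proof of Proposition 2.1.** Warren (1968, Theorem 3) showed that $N\ge v$ real polynomials of degree at most $d$ in $v$ variables take at most $(4edN/v)^v$ sign patterns in $\{\pm1\}^N$.

Partial out the other regressors and fix the group sizes, which can be done in at most $(p+1)^m$ ways. The coefficient in specification $S$ has the sign of
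$$\det\{(x,V_S)'(y,V_S)\}=\det(V_S'V_S)\,x'M_{V_S}y .$$
This is a polynomial of degree at most $p+1$ in $v=(p+2)(p+3)/2$ Gram matrix entries. The hypothesis gives $v\le N=2^m-1$, and clearly $p+1\le v$. The total number of sign patterns is therefore at most
$$(p+1)^m(4eN)^v\le2^{(2m+4)v}\le2^{(m+2)(p+3)^2}\le2^{2^{m-1}}.\qquad∎$$

**Proof of Example 1.** Let $|S|=k\ge1$ and $d_i=(\tau_j^i(1-\tau_j))_{j\in S}$. Then $\Psi_S=\sum_{i=1}^m\varepsilon^{2i}d_id_i'$, and $D=(d_1,\dots,d_k)$ is invertible. With $\Delta=\operatorname{diag}(\varepsilon,\dots,\varepsilon^k)$,
$$\Psi_S=D\Delta\{I+O(\varepsilon^2)\}\Delta D'.$$
Hence $\varepsilon^{2k}\Psi_S^{-1}\to\omega\omega'$, where $\omega\ne0$ is orthogonal to $d_1,\dots,d_{k-1}$. By (A.1), $\varepsilon^{2k}G_S^{-1}\to(a,b)'(a,b)$, with $a=\sum_j\omega_j(1-\tau_j)$ and $b=\sum_j\omega_j\tau_j$.

The identity $\sum_j\omega_j\pi(\tau_j)=a\pi(0)+b\pi(1)$ holds for $\pi(\tau)=1-\tau$, for $\pi(\tau)=\tau$, and for $\pi(\tau)=\tau^i(1-\tau)$ with $1\le i<k$. It therefore holds for all polynomials of degree at most $k$. In particular $(a,b)\neq(0,0)$. Taking $\pi(\tau)=\prod_{j\in S}(\tau-\tau_j)$ gives $b\ne0$ and
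$$-a/b=\pi(1)/\pi(0)=\prod_{j\in S}(1-1/\tau_j).$$
Now apply ($*$). ∎

## B Characterization of attainable tables

### B.1 Three lemmas

A *kernel* is a symmetric matrix indexed by $\mathcal D$, and kernels are multiplied entrywise. We use four elementary facts.

**(F1)** A product of positive semidefinite kernels is positive semidefinite. Its Gram vectors are tensor products of those of the factors.

**(F2)** If all $\gamma_s>0$, the kernel $1/(\gamma_s+\gamma_t)=\int_0^\infty e^{-\tau\gamma_s}e^{-\tau\gamma_t}\,d\tau$ is positive semidefinite.

**(F3)** Any kernel $Q\succeq0$ equals $(1-\theta^2s_1t_1)\tilde Q$, where $\tilde Q=Q\sum_{k\ge0}(\theta^2s_1t_1)^k\succeq0$. So (3.1) is solvable as soon as its left side minus its right side is positive semidefinite.

**(F4)** Suppose two data sets have single responses $u^+$ and $u^-$, with residual sums of squares $h_s^+$ and $h_s^-$. Place them in orthogonal subspaces, merge corresponding groups, and put $x=(u^++u^-)/\sqrt2$ and $y=(u^+-u^-)/\sqrt2$. The new Gram matrix has the eigenvalues of the two old ones, and $e^{2z_s}=h_s^+/h_s^-$.

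Under Assumption 1, rescale so that $\Sigma=Z'Z$ has its eigenvalues in $[1/K,K]$. Then
$$B=(I-\Sigma)(I+\Sigma)^{-1}$$
is symmetric and $\|B\|\le\theta$. Let $G_s$ be the $2\times2$ Gram matrix of the residuals of $x$ and $y$ in specification $s$. Let $J_j$ be the diagonal matrix equal to $1$ on the coordinates of $V_j^+$ and to $-1$ on those of $V_j^-$. Then $O_s=\bigoplus_js_jJ_j$ equals $1$ on the controls that $s$ uses and $-1$ on the others.

**Lemma B.1.** *For every $\alpha\in\mathbb R^2$ there is a vector $v$ with*
$$B\big((I+G_s)\alpha,\ O_sv\big)=\big((I-G_s)\alpha,\ v\big).$$
*Conversely, if $B(\beta,O_sv)=(\gamma,v)$ for some $v$, then $G_s(\beta+\gamma)=\beta-\gamma$.*

*Proof.* The equation $g=\Sigma r$ is equivalent to $B(r+g)=r-g$. The residual of $(x,y)\alpha$ is $Zr$, where $r=(\alpha,r_1)$ and $r_1$ is supported on the used controls. The normal equations give $\Sigma r=(G_s\alpha,g_1)$, with $g_1$ supported on the unused controls. Put $v=r_1-g_1$, so that $O_sv=r_1+g_1$.

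Conversely, put $r=\frac12(\beta+\gamma,(O_s+I)v)$ and $g=\frac12(\beta-\gamma,(O_s-I)v)$. Then $g=\Sigma r$, and the supports of $r$ and $g$ show that the normal equations hold. ∎

For a positive vector $h$, put $L[h](s,t)=\lambda(h_s+h_t)-1-h_sh_t$. Call $h$ *admissible* if there are vectors $v_{s,j}$ and symmetric orthogonal matrices $\tilde J_j$ such that
$$h_s-h_t=\tfrac12\sum_j(t_j-s_j)\langle v_{s,j},\tilde J_jv_{t,j}\rangle,\tag{B.1}$$
$$L[h](s,t)-\sum_jw_j(s,t)\langle v_{s,j},v_{t,j}\rangle\ \succeq\ 0.\tag{B.2}$$

**Lemma B.2.** *Under Assumption 1, write $G_s=\begin{pmatrix}a_s^2&c_s\\c_s&b_s^2\end{pmatrix}$ with $a_s,b_s>0$. The vectors $h_s^\pm=a_sb_s\pm c_s$ are admissible, with $\tilde J_j=I$ in an inclusion design. The vector $E_s=e^{z_s}=(h_s^+/h_s^-)^{1/2}$ is also admissible.*

*Proof. Step 1.* Apply Lemma B.1 with a vector $\alpha_s$ for each $s$. Write the result as $B\iota_s=o_s$, and let $v_{s,j}$ be the part of $v$ that belongs to decision $j$. Since $B$ is symmetric, $\langle\iota_s,o_t\rangle=\langle o_s,\iota_t\rangle$. This reads
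$$\alpha_s'(G_s-G_t)\alpha_t=\tfrac12\sum_j(t_j-s_j)\langle v_{s,j},J_jv_{t,j}\rangle.\tag{B.3}$$
Since $\|B\|\le\theta$, the kernel $\theta^2\langle\iota_s,\iota_t\rangle-\langle o_s,o_t\rangle$ is positive semidefinite. Divide it by $1-\theta^2$ and use $w_j(s,t)=(1-\theta^2s_jt_j)/(1-\theta^2)$. This gives
$$\lambda\,\alpha_s'(G_s+G_t)\alpha_t-\alpha_s'\alpha_t-\alpha_s'G_sG_t\alpha_t-\sum_jw_j(s,t)\langle v_{s,j},v_{t,j}\rangle\succeq0.\tag{B.4}$$

*Step 2.* Fix a sign, write $h=h^\pm$, and choose $\alpha_s=(b_s,\pm a_s)'$. Then $G_s\alpha_s=h_s(a_s,\pm b_s)'$. With $N_{st}=a_sb_t+b_sa_t$,
$$\alpha_s'G_s\alpha_t=h_sN_{st},\qquad\alpha_s'G_t\alpha_t=h_tN_{st},$$
$$\alpha_s'\alpha_t=N_{st}+(a_s-b_s)(a_t-b_t),\qquad\alpha_s'G_sG_t\alpha_t=h_sh_t\,\alpha_s'\alpha_t .$$
The left side of (B.3) is thus $N_{st}(h_s-h_t)$. The first three terms of (B.4) sum to
$$N_{st}L[h](s,t)-(1+h_sh_t)(a_s-b_s)(a_t-b_t).$$
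The subtracted kernel is positive semidefinite, so (B.4) remains true without it.

By (F2) with $\gamma_s=a_s/b_s$, we can write $1/N_{st}=\langle\chi_s,\chi_t\rangle$. Multiply (B.3) and (B.4) by this kernel. By (F1), we obtain (B.1) and (B.2) with the vectors $v_{s,j}\otimes\chi_s$ and the matrices $J_j\otimes I$.

*Step 3.* Put $\mu_s=(h_s^+h_s^-)^{1/2}$, so that $h_s^\pm=\mu_sE_s^{\pm1}$. Direct expansion gives
$$(\mu_s+\mu_t)(E_s-E_t)=(h_s^+-h_t^+)-E_sE_t(h_s^--h_t^-),$$
$$(\mu_s+\mu_t)L[E]=L[h^+]+E_sE_t\,L[h^-]+(1+E_sE_t)(1-\mu_s)(1-\mu_t).$$
The last term is a positive semidefinite kernel. By (F2), write $1/(\mu_s+\mu_t)=\langle\psi_s,\psi_t\rangle$. Let $v^\pm_{s,j}$ and $\tilde J_j^\pm$ come from Step 2. By (F1), $E$ satisfies (B.1) and (B.2) with
$$(v^+_{s,j}\oplus E_sv^-_{s,j})\otimes\psi_s\qquad\text{and}\qquad\{\tilde J_j^+\oplus(-\tilde J_j^-)\}\otimes I .\qquad∎$$

For Euclidean spaces $\mathcal H_1,\dots,\mathcal H_m$, put $\mathcal H=\bigoplus_j\mathcal H_j$. Let $D_s$ multiply $\mathcal H_j$ by $s_j$.

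**Lemma B.3.** *Let $U$ be an orthogonal matrix on $\mathbb R\oplus\mathcal H$. For each $s$, the equation*
$$\theta U(1,D_sv_s)=(\phi_s,v_s)\tag{B.5}$$
*has a unique solution $(\phi_s,v_s)$. The table $(\phi_s)$ is $K$-attainable, with $\dim\mathcal H_j$ variables in each of $V_j^+$ and $V_j^-$.*

*Proof.* Write $U$ in blocks $U_{00},U_{01},U_{10},U_{11}$. Since $\theta<1$, the unique solution has $v_s=\theta(I-\theta U_{11}D_s)^{-1}U_{10}$.

Take variables $(x,\xi)$ and $(y,\eta)$, indexed by two copies of $\mathbb R\oplus\mathcal H$, with Gram matrix
$$\Sigma=\frac{(1+\theta^2)I+2\theta\,\mathcal U}{1-\theta^2},\qquad\mathcal U=\begin{pmatrix}0&U'\\U&0\end{pmatrix}.$$
Since $\mathcal U^2=I$, the eigenvalues of $\Sigma$ are $K^{\pm1}$, and $B=-\theta\,\mathcal U$. Let $V_j^\pm=(\xi_j\mp\eta_j)/\sqrt2$, which is an orthogonal change of variables. In the $(\xi,\eta)$ coordinates, $O_s(a,b)=-(D_sb,D_sa)$.

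By (B.5), $B$ maps $(1,D_sv_s;0,0)$ to $(0,0;-\phi_s,-v_s)$. Also $O_s(0,-v_s)=(D_sv_s,0)$. Lemma B.1 therefore gives
$$G_s(1,-\phi_s)'=(1,\phi_s)'.$$
Solving (B.5) with $U'$ in place of $U$ gives, in the same way, $G_s(-\tilde\phi_s,1)'=(\tilde\phi_s,1)'$ for some $\tilde\phi_s$. Symmetry of $G_s$ forces $\tilde\phi_s=\phi_s$, and positivity forces $|\phi_s|<1$. Hence
$$G_s=\frac1{1-\phi_s^2}\begin{pmatrix}1+\phi_s^2&2\phi_s\\2\phi_s&1+\phi_s^2\end{pmatrix}.$$
Thus $\rho_s=2\phi_s/(1+\phi_s^2)$, which means $\tanh(z_s/2)=\phi_s$. ∎

### B.2 Proof of Theorems 3.1 and 3.2 and Example 2

**Proof of Theorem 3.1.** Suppose that the table is $K$-attainable. Since $\phi_s=(E_s-1)/(E_s+1)$,
$$(1-\theta^2)L[E](s,t)=(1+E_s)(1+E_t)(\theta^2-\phi_s\phi_t).$$
Multiply (B.2) for $E$ by $(1-\theta^2)/\{(1+E_s)(1+E_t)\}$ and apply (F3). This gives (3.1).

For the converse we use the standard "lurking isometry" argument (Agler and McCarthy, 2002). Write $P_j(s,t)=\langle v_{s,j},v_{t,j}\rangle$ with $v_{s,j}\in\mathcal H_j=\mathbb R^{|\mathcal D|}$. Then (3.1) becomes
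$$\theta^2\{1+\langle D_sv_s,D_tv_t\rangle\}=\phi_s\phi_t+\langle v_s,v_t\rangle .$$
The families $\theta(1,D_sv_s)$ and $(\phi_s,v_s)$ have the same Gram matrix. Hence (B.5) holds on $\mathcal D$ for some orthogonal $U$, and Lemma B.3 applies.

Finally, by (F3) and a Schur complement, (3.1) is solvable if and only if some $P_j\succeq0$ satisfy
$$\begin{pmatrix}1&\phi'\\\phi&\big[\theta^2-\sum_j(1-\theta^2s_jt_j)P_j(s,t)\big]\end{pmatrix}\succeq0.$$
This is a linear matrix inequality in $(\phi,P_1,\dots,P_m)$. It implies $\phi_s^2+(1-\theta^2)\sum_jP_j(s,s)\le\theta^2$, so its solution set is compact and convex. The same is true of its projection onto $\phi$. ∎

**Proof of Example 2.** Apply Lemma B.3 with $\mathcal H_j=\mathbb R$ and the cyclic shift $Ue_j=e_{j+1}$, with indices modulo $m+1$. The Gram matrix is proportional to the one in the example. Equation (B.5) gives $v_{s,1}=\theta$, $v_{s,j+1}=\theta s_jv_{s,j}$ and $\phi_s=\theta s_mv_{s,m}$. Hence $\phi_s=\theta^{m+1}s_1\cdots s_m$. ∎

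**Proof of Theorem 3.2.** The proof of Theorem 3.1, with $\mathcal D=\{\pm1\}^m$, provides an orthogonal $U$ satisfying (B.5). For complex $\zeta$ with $|\zeta|<1$, put
$$\omega=(I-\zeta U_{11}D_s)^{-1}U_{10},\qquad F_s(\zeta)=U_{00}+\zeta U_{01}D_s\omega .$$
Then $U(1,\zeta D_s\omega)=(F_s(\zeta),\omega)$. Comparing norms gives
$$|F_s(\zeta)|^2=1-(1-|\zeta|^2)\|\omega\|^2\le1.$$
Moreover $\phi_s=\theta F_s(\theta)$, and the coefficient of $\zeta^k$ in $F_s$ is a polynomial in $s$ of degree at most $k$.

By $\ell^1$–$\ell^\infty$ duality, the distance from $\phi$ to the polynomials of degree less than $d$ is the maximum of $\sum_s\sigma_s\phi_s$ over vectors $\sigma$ that are orthogonal to those polynomials and have $\sum_s|\sigma_s|\le1$. For such $\sigma$, the analytic function $\sum_s\sigma_sF_s$ is bounded by $1$ on the unit disc and vanishes to order at least $d$ at zero. By the Schwarz lemma, its modulus at $\theta$ is at most $\theta^d$. Hence $\sum_s\sigma_s\phi_s\le\theta^{d+1}$.

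For sharpness, use Example 2 on the first $d$ decisions and leave the other groups empty. For $d=0$ this is the single pair $(x,y)$. The choice $\sigma_s=2^{-m}s_1\cdots s_d$ shows that the distance equals $\theta^{d+1}$. ∎

### B.3 Proof of Theorem 3.3 and Corollary 5.1

**Proof of Theorem 3.3.** Write $A=\operatorname{Adv}(f)$.

*Lower bound.* Take a $K$-attainable table with $f(s)z_s\ge z$. Let $v_{s,j}$ and $\tilde J_j$ witness that $E$ is admissible. The diagonal of (B.2) gives
$$\sum_j\|v_{s,j}\|^2\le E_s(2\lambda-2\cosh z_s)\le E_s(2\lambda-2\cosh z).$$
Let $\chi_s=(e^{-(k+1/2)|z_s|})_{k\ge0}$, so that
$$\langle\chi_s,\chi_t\rangle=\frac1{2\sinh\{(|z_s|+|z_t|)/2\}}.$$
Define
$$u_{s,j}=E_s^{-1/2}\,v_{s,j}\otimes\chi_s\ \text{ if }f(s)=1,\qquad u_{t,j}=E_t^{-1/2}\,t_j\tilde J_jv_{t,j}\otimes\chi_t\ \text{ if }f(t)=-1.$$
These finitely many vectors span a Euclidean space. If $f(s)=1$ and $f(t)=-1$, then (B.1) gives
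$$\sum_{j:\,s_j\ne t_j}\langle u_{s,j},u_{t,j}\rangle=\frac{E_s-E_t}{\sqrt{E_sE_t}}\cdot\frac1{2\sinh\{(z_s-z_t)/2\}}=1 .$$
Hence $A\le(2\lambda-2\cosh z)/(2\sinh z)$, that is,
$$K+K^{-1}\ge e^z+e^{-z}+2A\sinh z.$$
This implies $K\ge e^z$, so $K^{-1}\le e^{-z}$. Therefore $K\ge e^z+2A\sinh z=(1+A)e^z-Ae^{-z}$.

*Upper bound.* Put $K=(1+A)e^z$ and take optimal vectors $u_{s,j}$ in (3.2). We use the witnesses of the associated span program (Karchmer and Wigderson, 1993; Reichardt, 2011).

Work in a space with one coordinate for a response $u^-$ and one slot for each group $V_j^\pm$. For $f(s)=1$, let $r_s$ have first coordinate $1$ and entry $-u_{s,j}$ in the slot of $V_j^{s_j}$. For $f(t)=-1$, let $g_t$ have first coordinate $1$ and entry $u_{t,j}$ in the slot of $V_j^{-t_j}$. All other entries are zero. By (3.2), $\langle r_s,g_t\rangle=0$. All these vectors have squared norm at most $1+A$.

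Let $\Pi$ project onto the span of the $g_t$, and take the Gram matrix
$$\Sigma^-=K\Pi+K^{-1}(I-\Pi).$$
The residual sum of squares $h_s^-$ is the minimum of $r'\Sigma^-r$ over vectors $r$ that have first coordinate $1$ and vanish on the groups not used by $s$.

If $f(s)=1$, then $r_s$ is such a vector, so $h_s^-\le(1+A)/K=e^{-z}$. If $f(t)=-1$, every such vector has $\langle r,g_t\rangle=1$, so $h_t^-\ge K/\|g_t\|^2\ge e^z$.

The same construction for $-f$ gives a response $u^+$, with $h_s^+\ge e^z$ when $f(s)=1$ and $h_t^+\le e^{-z}$ when $f(t)=-1$. Combining the two by (F4) gives a $K$-attainable table with $f(s)z_s\ge z$. ∎

**Proof of Corollary 5.1.** Let $\mathcal D$ consist of $s$ and its $N$ neighbours, with their signs, and take optimal vectors in (3.2). If the neighbour $t$ differs in decision $j$, then $\langle u_{s,j},u_{t,j}\rangle=1$, so $\|u_{s,j}\|^2\ge1/A$. Summing over these $j$ gives $A\ge\sqrt N$. Now apply Theorem 3.3. ∎

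### B.4 Proof of Theorem 3.4

**Proof of (a).** Necessity is Lemma B.2. For sufficiency we use Theorem 3.3 of Bousselmi et al. (2024). Given finitely many vectors $r_s,g_s$, it states that a symmetric $\Sigma$ with eigenvalues in $[1/K,K]$ and $\Sigma r_s=g_s$ exists if and only if
$$\langle r_s,g_t\rangle=\langle g_s,r_t\rangle\ \text{ for all }s,t,\qquad\big[\langle g_s-r_s/K,\ Kr_t-g_t\rangle\big]\succeq0.$$

Let $h$ satisfy (3.3), and write $P_j(s,t)=\langle v_{s,j},v_{t,j}\rangle$. Put
$$r_s=\big(1,\tfrac12(D_s+I)v_s\big),\qquad g_s=\big(h_s,\tfrac12(D_s-I)v_s\big).$$
Then
$$\langle g_s,r_t\rangle-\langle r_s,g_t\rangle=h_s-h_t+\tfrac12\sum_j(s_j-t_j)P_j(s,t)=0.$$
Using this symmetry,
$$\langle g_s-r_s/K,\ Kr_t-g_t\rangle=\lambda\{\langle g_s,r_t\rangle+\langle r_s,g_t\rangle\}-\langle r_s,r_t\rangle-\langle g_s,g_t\rangle=L[h](s,t)-\sum_jw_j(s,t)P_j(s,t),$$
which is positive semidefinite by (3.3). So $\Sigma$ exists.

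The vector $r_s$ vanishes on the omitted groups, and $\Sigma r_s=g_s$ vanishes on the included ones. The residual sum of squares of the first variable is therefore $\langle r_s,g_s\rangle=h_s$. Apply this to $h^+$ and $h^-$, and combine the results by (F4). ∎

**Proof of (b).** Identify a specification with its set $S$ of included groups.

*Lower bound.* The quantities in Lemma B.2 satisfy
$$h_S^\pm=\tfrac12\min_{\gamma>0}\|M_{V_S}(\gamma x\pm y/\gamma)\|^2,$$
so they do not increase with $S$. The diagonal of (B.2) places them in $[1/K,K]$.

Take an alternating chain $S_1\subset\dots\subset S_\ell$. Let $\overline h_i$ and $\underline h_i$ be the larger and the smaller of $h^+_{S_i}$ and $h^-_{S_i}$. Then $\overline h_i\ge e^{2z}\underline h_i$. Since the signs alternate, the larger quantity at $S_{i+1}$ is the one that was smaller at $S_i$, so $\overline h_{i+1}\le\underline h_i$. Hence
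$$K^2\ge\overline h_1/\underline h_\ell\ge e^{2\ell z}.$$

*Upper bound.* For $S\in\mathcal D$, let $\ell(S)\le\ell$ be the number of terms in a longest alternating chain ending at $S$. Apply Lemma A.1 with $W=(u^+,u^-)$. For each nonempty $S\in\mathcal D$, use a scheme of level $\ell(S)$ that releases $u^{-f(S)}$ at $(S,|S|)$. Take $G=I$, except that $u^{-f(\emptyset)}$ has squared norm $\varepsilon^2$ if $\emptyset\in\mathcal D$.

Each scheme involves only one of $u^+$ and $u^-$, so $G_S=\operatorname{diag}(h_S^+,h_S^-)$. Suppose that $f(S)=1$. Every $S'\subset S$ in $\mathcal D$ with $f(S')=-1$ has $\ell(S')\le\ell(S)-1$. Lemma A.1 gives
$$1/h_S^-\ge c_1\varepsilon^{-2\ell(S)},\qquad1/h_S^+\le c_2\,\varepsilon^{-2(\ell(S)-1)},$$
with positive constants that depend only on $f$. The case $f(S)=-1$ is symmetric.

With $x$ and $y$ as in (F4), we obtain $e^{f(S)z_S}\ge c_3/\varepsilon$ for some $c_3\in(0,1]$. Choose $\varepsilon=c_3e^{-z}$. The Gram matrix of $(W,X_A)$ is
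$$\begin{pmatrix}I&C\\0&I\end{pmatrix}'\begin{pmatrix}G&0\\0&\Psi\end{pmatrix}\begin{pmatrix}I&C\\0&I\end{pmatrix}.$$
Here $C$ is fixed, and the eigenvalues of the middle factor lie between $\varepsilon^{2\ell}$ and a constant. The condition number of the data is therefore $O(\varepsilon^{-\ell})$, which is at most $C_fe^{\ell z}$. ∎
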